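# How Much Label Shift Does Active Learning Correct by Itself?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Active learners are often observed to collect more balanced labels than their data contain. We determine the size of this effect for query-by-committee with $m$ members, learning a noiseless linear boundary with $d$ parameters, when label shift has multiplied the odds of one class by $\rho$. The case $m=\infty$ is the disagreement-based learner CAL. We first prove a square-root law: for every bounded distribution of features along the boundary, the class odds among the queries are $O_d(\sqrt{m\rho})$. When these features are uniform on a ball and $d\ge3$, we find the exact order of the odds,
$$\min\left\{(m\rho)^{\frac{d-2}{2d+2}},\ \rho^{\frac{d-2}{d+2}}\right\}.$$
The label complexity is this quantity times $\log(1/\varepsilon)$, whereas the standard comparison of densities loses a factor $\rho$. Thus $1/2$ is the best exponent that holds in all dimensions, and a small committee is polynomially better than the full version space it approximates. Finally, subsampling by predicted label removes the dependence on $\rho$ altogether.

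**Keywords:** Active Learning, Label Shift, Class Imbalance, Query by Committee

## 1. Introduction

Zhao et al. (2020) correct label shift in two stages. They subsample the source by predicted label to reach a *medial distribution*, and they close the remaining gap with importance weights. Their Appendix D.1 records that an active learner with no correction already collects labels that are closer to uniform than a random sample. An active learner therefore has a medial distribution of its own. We ask what it is. The answer determines how much of the shift is left for subsampling to correct.

We answer the question for committee learners and noiseless linear boundaries. A committee of fixed size reduces odds $\rho$ to $O_d(\sqrt\rho)$ without being told that a shift occurred. For a balanced target, $\sqrt\rho$ is the odds of the "square root" medial distribution that Zhao et al. (2021) impose by hand. Disagreement-based sampling corrects less, and its exponent tends to one as the dimension grows. On the ball we give matching bounds for every committee size. These lower bounds also show that subsampling saves a polynomial factor in labels.

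## 2. Background

**Class Balance in Active Learning** Ertekin et al. (2007) observed that points near a decision boundary are more balanced than the data as a whole. Bengar et al. (2021) and Emam et al. (2021) report settings in which the queried labels remain imbalanced. Zhang et al. (2022, 2023) design algorithms that seek balance and prove guarantees for them. We know of no earlier result that gives the class odds of a standard multidimensional learner as a function of the shift.

**Committees and Disagreement** CAL (Cohn et al., 1994) queries whenever two consistent hypotheses disagree. Its label complexity is governed by the disagreement coefficient (Hanneke, 2014), which is bounded for smooth problems (Friedman, 2009). Label shift makes the density jump at the boundary, and comparing densities bounds the new coefficient by $\rho$ times the old one. The agnostic bounds of Zhao et al. (2020) likewise contain the largest importance weight.

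Query-by-committee is due to Seung et al. (1992). Freund et al. (1997) analyze it through the volume of the version space, and Gilad-Bachrach et al. (2005) use concavity for the same purpose. We use both ideas. Those analyses draw the true classifier from the prior independently of the input distribution. Under label shift the input distribution depends on the true classifier, so we hold that classifier fixed. El-Yaniv and Wiener (2012) connected CAL to random convex hulls. Our decomposition of the ball follows the cap coverings of Bárány and Larman (1988).

## 3. The Committee Framework

**Model** A datapoint is $(z,u)\in\mathbb R^{d-1}\times\mathbb R$ with $|z|\le1$. A parameter $v=(w,b)\in\mathbb R^d$ defines the function $v(z)=\langle w,z\rangle+b$ and the classifier that predicts $+$ when $u>v(z)$. The vector $z$ may be any bounded feature map, so polynomial boundaries are included. The learner starts from a convex body $V_0$ with the true parameter $v^*$ in its interior. For the analysis we replace $u$ by $u-v^*(z)$, so that $v^*=0$ and the label is the sign of $u$.

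Let $\varphi$ be any probability measure on the unit ball of $\mathbb R^{d-1}$. We assume that, on a slab $|u|\le u_0$ containing the boundaries of all $v\in V_0$, the target $D_{\rm tar}$ is proportional to
$$f(z,u)\,\varphi(dz)\,du,\qquad 1\le f\le B .$$
The source $D_{\rm src}$ is proportional to $\rho^{\mathbf 1[u>0]}D_{\rm tar}$, with $\rho\ge1$. This is a label shift whose two importance weights have ratio $\rho$. We call $+$ the *common* class and $-$ the *rare* class.

**Algorithm Description** Algorithm 1 with $s=1$ is ordinary query-by-committee, and with $s=1$, $m=\infty$ it is CAL. A keep probability $s<1$ adds subsampling by predicted label.

**Algorithm 1** Committee sampling

```
Input: convex body V = V_0, committee size m in {2,3,...,∞}, keep probability s
For each datapoint x in the source stream
    If more than half of V, by volume, predicts + on x, skip x with probability 1 − s
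    Draw m parameters independently and uniformly from V
    If they disagree on x, query its label and delete from V the parameters that err on x
```

**The induced medial distribution** Let $V_n$ be the closed version space after $n$ queries. Let $N_+$ and $N_-$ count the labels of each class among those queries. We study the odds $N_+/N_-$. For a balanced target, random sampling has odds $\rho$.

## 4. Theoretical Analysis

Put $\kappa=d\log(2d)$. Let $K$ be the convex body of parameters satisfying $-1\le v(z)\le0$ for all $|z|\le1$. Fix $r_0>0$ with $r_0K\subseteq V_0$, and let $J_0=\log(\operatorname{vol}V_0/\operatorname{vol}(r_0K))$. Complete proofs are in the appendices.

**Theorem 1** *Let $s=1$. There is a constant $C$, depending only on $B$, such that with*
$$\Gamma=C\min\left\{\sqrt{m\kappa(\rho+\kappa)},\ d\kappa\,\rho^{d/(d+1)}\right\}$$
*we have $\mathbb EN_+\le\Gamma\,(\mathbb EN_-+J_0)$ for every $n$, and $\limsup_n N_+/N_-\le\Gamma$ almost surely.*

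The bound does not depend on $\varphi$. Every committee learner, including CAL, therefore makes the odds sublinear in $\rho$. The square root comes from a trade-off. A query that removes a large part of the version space cannot recur often without new rare labels. A point that would remove a small part is seldom noticed by a small committee.

**Theorem 2** *Let $s=1$ and $d\ge3$, and let $\varphi$ be uniform on the unit ball. Put*
$$\omega=\min\left\{(m\rho)^{\frac{d-2}{2d+2}},\ \rho^{\frac{d-2}{d+2}}\right\}.$$
*There are $c,C>0$, depending only on $d$ and $B$, such that for all $m\in\{2,\dots,\infty\}$ and $\rho\ge1$, almost surely*
$$c\,\omega\le\liminf_n \frac{N_+}{N_-}\le\limsup_n \frac{N_+}{N_-}\le C\,\omega .$$

The intuition is as follows. The abundant common labels push the version space toward classifiers that err almost only on the rare class. Its remaining errors on the common class lie over caps of the ball of some depth $a$. While the version space halves in size, one cap receives about $\rho a^{(d+2)/2}$ disputed points, each noticed with probability about $\min(1,ma^{d/2})$. The process settles where
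$$\rho\,a^{(d+2)/2}\min(1,ma^{d/2})=1. \tag{1}$$
There are about $a^{-(d-2)/2}=\omega$ disjoint caps, and each needs a fresh label at every scale. A finite committee skips informative points, so its version space is not that of an i.i.d. sample. The proof therefore uses potential functions along the actual sequence of queries.

**Theorem 3** *Let $0\le s\le1/\rho$. Then both conclusions of Theorem 1 hold for every $m$ with $\Gamma=Cd\kappa$.*

Subsampling thus removes the dependence on the shift. It needs no holdout set, and the choice $s=0$ needs no estimate of $\rho$. The next result converts all three theorems into statements about label complexity.

**Proposition 4** *Suppose $\varphi$ is not supported on a proper affine subspace. Let $\varepsilon_n$ be the largest target error in $V_n$. There are $c,C>0$, depending only on $d,\varphi,B$, such that for all $m,\rho,s$, almost surely for all large $n$,*
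$$c\log(1/\varepsilon_n)\le N_-\le C\log(1/\varepsilon_n).$$

The number of rare labels needed is unaffected by the shift, up to constants. The total number of labels is of order $(1+N_+/N_-)\log(1/\varepsilon_n)$.

## 5. Examples

**The Ball** By the results above, the asymptotic label complexity on the ball is $\Theta(\rho^\gamma\log(1/\varepsilon))$, with $\gamma$ as in Table 1.

| Learner | $d=3$ | $d=4$ | $d=10$ | $d\to\infty$ |
|---|---|---|---|---|
| CAL | 1/5 | 1/3 | 2/3 | 1 |
| Committee of fixed size | 1/8 | 1/5 | 4/11 | 1/2 |
| Either, with subsampling | 0 | 0 | 0 | 0 |

Table 1: Exponent of $\rho$ in the label complexity.

Ensembles are often used in place of a version space, as with the eight networks in Appendix D.3 of Zhao et al. (2020). In our model a committee matches the order of CAL's odds only once its size is of order $\rho^{d/(d+2)}$. Below that size it collects more balanced labels and needs fewer of them.

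**The Role of the Intercept** Suppose $b$ is fixed at zero, $f$ is constant, $\varphi$ is symmetric and $s=1$. Any committee disagrees on $(z,u)$ exactly when it disagrees on $(-z,-u)$, apart from a null set. Each query is then common with probability $\rho/(1+\rho)$, and no balancing occurs. Theorem 1 relies on the learner's freedom to move the whole boundary toward the rare class.

## 6. Conclusion

Committee learners correct a polynomial part of a label shift by themselves, and subsampling by predicted label corrects the rest. Our results concern two classes, noiseless labels and exact uniform sampling from the version space. The constants in Theorem 2 depend on $d$, so its exponents describe large shifts in a fixed dimension. For a fixed committee size and $d\ge3$, the worst exponent over all $\varphi$ lies between $(d-2)/(2d+2)$ and $1/2$. We have not determined it.

## Appendix A. Theorem 1 and Theorem 3 Proofs

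In this appendix, constants depend only on $B$. We write $A_n\preceq A'_n$ if $A_n\le A'_n+M_n$ for a mean-zero martingale $M_n$ whose increments are bounded in $L^{3/2}$. That bound may depend on all parameters. Such a martingale is $o(n)$ almost surely (Hall and Heyde, 1980, Theorem 2.18). The inequality therefore holds in expectation, and almost surely up to $o(n)$.

### A.1 The Law of One Query

Fix the current version space $V$ and a point $z$. Define
$$H=\max_Vv(z),\qquad L=\max_V(-v(z)),\qquad W=H+L,$$
and let $F(u)$ be the fraction of $V$ with $v(z)\ge u$. The fraction of $V$ that errs on $(z,u)$ is $p=F(u)$ for $u>0$ and $p=1-F(u)$ for $u<0$. Querying this point multiplies the volume by $1-p$. We call $t=|u|$ its *height*.

The committee disagrees with probability $q=1-p^m-(1-p)^m$. The next query has law proportional to
$$\rho^{\mathbf 1[u>0]}\;s^{\mathbf 1[F(u)<1/2]}\;q\,f\,\varphi(dz)\,du, \tag{2}$$
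with the convention $0^0=1$. Call a query *big* if $p\ge1/4$, and let $I=\{u:1/2\le F(u)\le3/4\}$.

**Lemma 5** *The following hold for every $V$ and $z$.*

*(a) $F$ is $(d/W)$-Lipschitz. Hence $I$ and $\{1/4\le F\le1/2\}$ have length at least $W/(4d)$, and lie at least that far from $-L$ and $H$. On both intervals $q\ge3/8$ and queries are big.*

*(b) For $p_0\le1/4$, we have $\int_{F<p_0}q\,du\le C\min(mp_0,\,dp_0^{1/d})\,|I|$.*

*(c) Given $z$ and a rare label, $\Pr(t\le\epsilon L)\le Cd\epsilon$ for all $\epsilon>0$. If $s=1$, then given $z$ and a common label, $\Pr(t\le\epsilon H)\le Cd\epsilon$.*

**Proof** For $d\ge2$, Brunn's theorem says that the density of $v(z)$ has a concave $(d-1)$th root on $[-L,H]$. Its integral is therefore at least $W/d$ times its maximum. For $d=1$ the density is constant. Together with $q\ge2p(1-p)$, this gives (a).

By the Brunn–Minkowski inequality, $F^{1/d}$ and $(1-F)^{1/d}$ are concave on $[-L,H]$. In particular $\log F$ is concave. It falls by $\log(3/2)$ across $I$, and at least as steeply to the right of $I$. Hence $\int_{F<p_0}F\le p_0|I|/\log(3/2)$, and $q\le mF$ gives the first bound in (b). Concavity also gives $F(u)^{1/d}\ge(H-u)/W$. So $\{0<F<p_0\}$ has length at most $p_0^{1/d}W\le4dp_0^{1/d}|I|$, which gives the second bound.

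For (c), let $\tilde q=\min(1,mF,m(1-F))$. Then $c\tilde q\le q\le\tilde q$, where the lower bound follows from $q\ge(1-p)(1-(1-p)^{m-1})$ for $p\le1/2$ and symmetry. The function $\tilde q^{1/d}$ is concave on $(-L,H)$. So the average of $\tilde q$ on any subinterval is at least $1/(d+1)$ times its supremum there. When $s=1$, the conditional density of $t$ is thus at most $Cd/L$ for a rare label and $Cd/H$ for a common label. When $s<1$, the law of a rare height is reweighted by a nondecreasing function of $t$. This can only decrease $\Pr(t\le\epsilon L)$. ■

### A.2 Bounding the Loss of Volume

Let $\tau$ be the minimum of $r_0$ and the heights of all rare queries so far. Let $J=\log(\operatorname{vol}V_0/\operatorname{vol}V_n)$. At most $J/p_0$ queries have $p\ge p_0$. In particular, at most $4J$ are big.

**Lemma 6** *We have $\tau K\subseteq V$, $\ \log(r_0/\tau)\preceq C\log(2d)N_-$, and $J\preceq J_0+C\kappa N_-$.*

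**Proof** A common query of height $t$ imposes $v(z)\le t$, and a rare one imposes $v(z)\ge-t$. Every member of $\tau K\subseteq V_0$ satisfies all these constraints. This proves the first claim and gives $J\le J_0+d\log(r_0/\tau)$.

Since $(0,-\tau)\in V$, we have $L\ge\tau$ at every $z$. A rare query therefore increases $\log(1/\tau)$ by at most $\log(L/t)$. By Lemma 5(c), this variable has an exponential tail and conditional mean at most $C\log(2d)$. Common queries leave $\tau$ unchanged. ■

### A.3 Bounding the Common Queries

**Proof of Theorem 1** Fix $p_0\le1/4$ and let $\beta=\min(mp_0,dp_0^{1/d})$. At each $z$, Lemma 5(b) bounds the mass under (2) of common queries with $p<p_0$ by $C\beta\rho|I|$.

Split $I$ at $u=0$. By Lemma 5(a), the length of its negative part is at most $8/3$ times the mass of rare queries at $z$. Likewise, $\rho$ times the length of its positive part is at most $8/3$ times the mass of big queries at $z$. Integrate over $z$, sum over queries, and add the queries with $p\ge p_0$. With Lemma 6 this gives
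$$N_+\preceq \frac J{p_0}+C\beta(\rho N_-+J)\preceq C\left(\frac\kappa{p_0}+\beta(\rho+\kappa)\right)(N_-+J_0).$$
The choice $p_0=\frac14\sqrt{\kappa/(m(\rho+\kappa))}$, for finite $m$, gives the first term of $\Gamma$. The choice $p_0=\frac14\rho^{-d/(d+1)}$ gives the second.

Almost surely $N_+\le\Gamma N_-+o(n)$. Since $N_++N_-=n$, the error is $o(N_-)$. ■

**Proof of Theorem 3** A common point with $p<1/4$ has $F<1/2$, so its weight in (2) is $\rho s\le1$. At each $z$, the queries that are not big therefore have mass at most $BW$. No point of $I$ is skipped, so big queries have mass at least $3W/(32d)$. Thus
$$n\preceq CdJ\preceq Cd\kappa(N_-+J_0).\qquad■$$

## Appendix B. Label Complexity

From now on constants may depend on $d,\varphi,B$, but not on $m,\rho,s$ or $V_0$. Write $\|v\|=|w|+|b|$ and
$$R=\int W(z)\,\varphi(dz).$$
Under the hypothesis of Proposition 4, $\int|v(z)|\,\varphi(dz)$ is a norm. Since $0\in V$, it follows that $cR\le\max_V\|v\|\le CR$. Also $\log(1/\varepsilon_n)=\log(1/R)+O(1)$.

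Let $\mu$ be the measure (2) divided by $R$. Its total mass $|\mu|$ lies in $[c,C\rho]$ by Lemma 5(a). Its rare part is at most $(B/R)\,\varphi(dz)\,dt$ and is supported on $t\le CR$.

Give the $i$th query the *duration* $\Delta_i=1/|\mu_i|$, where $\mu_i$ is computed before that query. Let $T=\sum_{i\le n}\Delta_i$ be the elapsed *time*. It lies between $cn/\rho$ and $Cn$. The *rate* of a quantity $\xi_i$, determined by the past and the $i$th query, is $\int\xi_i\,d\mu_i$. Its conditional mean is $\Delta_i$ times its rate. So if the $\xi_i$ are bounded in $L^{3/2}$, then almost surely
$$\sum_{i\le n}\xi_i=\sum_{i\le n}\Delta_i\int\xi_i\,d\mu_i+o(T). \tag{3}$$
All cumulative inequalities below hold almost surely up to $o(T)$, which we omit.

**Lemma 7** *There is $c>0$ such that queries multiplying $R$ by at most $1-c$ always have rate at least $c$. We call these queries shrinking.*

**Proof** The function $W$ has mean $R$, is at most $CR$, and is $CR$-Lipschitz. Hence $\varphi(W\ge R/2)\ge c$. Partition the ball into a bounded number of cells of sufficiently small constant diameter. Some cell meets $\{W\ge R/2\}$ in a set of measure at least $c$.

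Queries with $z$ in that set and $u\in I$ have rate at least $c$. By Lemma 5(a), each decreases $W(z)$ by at least $R/(8d)$. The new width is also $CR$-Lipschitz, so the decrease is at least $R/(16d)$ throughout the cell. The width increases nowhere. ■

**Proof of Proposition 4** Use in turn Lemma 7, the inequality $\tau\le R$, Lemma 6, and the bounded rate of rare queries:
$$cT\le\log(1/R)\le\log(1/\tau)\le CN_-\le C'T. \tag{4}$$
This proves the proposition. ■

We record two consequences. First, $J\le CT$, so there are at most $CT$ big queries. Second, the $i$th query has height below $R/i^2$ with conditional probability at most $C\rho/i^2$. By the Borel–Cantelli lemma and (4), the smallest height $t_{\min}$ among all queries satisfies
$$\log(1/t_{\min})\le CT. \tag{5}$$

## Appendix C. Theorem 2 Proof

By (4), it suffices to show $c\omega T\le N_+\le C\omega T$. Put
$$a=\max\{(m\rho)^{-1/(d+1)},\ \rho^{-2/(d+2)}\}\in(0,1].$$
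Then (1) holds and $\omega=a^{-(d-2)/2}$. For a unit vector $e$, define the cap of depth $h$ by
$$\operatorname{Cap}(e,h)=\{z:|z|\le1,\ \langle e,z\rangle\ge1-h\}.$$
For $h\le2$, it has measure of order $h^{d/2}$. It is the convex hull of unit vectors within angle $\pi\sqrt{h/2}$ of $e$.

### C.1 Bounding the Shape of the Version Space

For a rare query at $(z,-t)$, write $\delta=1-|z|$. Define
$$\Lambda=\sum_{\text{past rare queries}}\sqrt{R/(t\delta)},$$
using the current value of $R$ in every term. By (4), $\tau<r_0$ after finitely many queries, and we ignore the queries before then. From then on $\Lambda\ge\sqrt{R/\tau}\ge1$.

**Lemma 8** $\sum_{i\le n}\Delta_i\Lambda_i\le CT$.

**Proof** Let $\chi_i$ indicate a shrinking query. Let $\xi_i=\sqrt{R/(t\delta)}$ for a rare query, with $R$ taken before the query, and let $\xi_i=0$ otherwise. Then
$$\Lambda_{i+1}\le(1-c\chi_i)\Lambda_i+\xi_i. \tag{6}$$
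Both $\xi_i$ and $\xi_i^{3/2}$ have rate at most $C$, because $t^{-3/4}$ is integrable at zero and $\int\delta^{-3/4}d\varphi<\infty$.

A query is shrinking with conditional probability at least $c/\rho$. So (6) gives $\|\Lambda_{i+1}\|_{3/2}\le(1-c/\rho)\|\Lambda_i\|_{3/2}+C$, and the $\Lambda_i$ are bounded in $L^{3/2}$. Summing (6) gives $c\sum\chi_i\Lambda_i\le\sum\xi_i$. Apply (3) to both sides and use Lemma 7. ■

### C.2 Bounding Shallow Errors

Call $v=(w,b)$ *shallow* if $0<b+|w|\le a|w|$, and *deep* if $b+|w|>a|w|$. All other parameters satisfy $v\le0$ on the ball and never err on the common class.

For a random committee, let $g(z)=\sup_j\max(v_j(z),0)$. Define $g_{\rm sh}$ and $g_{\rm dp}$ in the same way from its shallow and deep members. A common point is queried only if $t\le g(z)$. The rate of common queries is therefore at most
$$\frac{B\rho}R\,\mathbb E\!\int g_{\rm sh}\,d\varphi+\frac{B\rho}R\,\mathbb E\!\int g_{\rm dp}\,d\varphi. \tag{7}$$

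**Lemma 9** *The first term of (7) is at most $C\omega\Lambda$.*

**Proof** Let $R_1\le CR$ be the supremum of $|w|$ over shallow members of $V$. The homothety with center $(0,-\tau)$ and ratio $\tau/(\tau+aR_1)$ maps $V\cap\{b+|w|\le aR_1\}$ into $V\cap\{b+|w|\le0\}$. So the shallow fraction of $V$ is at most $\min(1,daR_1/\tau)$. For uniform $v\in V$, we claim that
$$\mathbb E\big[|w|\,\mathbf 1[v\text{ shallow}]\big]\le R_1\min(1,daR_1/\tau)\le CaR\Lambda. \tag{8}$$

Let $(z,-\tau)$ be the rare query that attains $\tau$, and let $\delta=1-|z|$. A shallow $v\in V$ satisfies $-\tau\le v(z)\le(a-\delta)|w|$. There are two cases.

- If $\delta\ge2a$, then $R_1\le2\tau/\delta$. Hence $R_1^2/\tau\le CR^{3/2}(\tau/\delta)^{1/2}/\tau\le CR\Lambda$.
- If $\delta<2a$, then $\min(1,daR_1/\tau)\le C\sqrt{aR/\tau}\le Ca\sqrt{R/(\tau\delta)}\le Ca\Lambda$.

This proves (8).

A shallow $v$ is at most $a|w|$ and is positive only on a cap of depth at most $a$. Summing over the committee and using (8) gives $\mathbb E\int g_{\rm sh}\,d\varphi\le Cma^{(d+4)/2}R\Lambda$. Also $g_{\rm sh}\le CaR$, and it vanishes on $|z|\le1-a$, so $\int g_{\rm sh}\,d\varphi\le Ca^2R$. The first term of (7) is thus at most $C\Lambda\rho a^2\min(1,ma^{d/2})$. By (1), this equals $C\Lambda\omega$. ■

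### C.3 Bounding Deep Errors

**Lemma 10** *There is a fixed list $\mathcal U$ of at most $C\omega$ subsets of the ball such that, for every committee,*
$$\int g_{\rm dp}\,d\varphi\le C\sum_{U\in\mathcal U}\varphi(U)\inf_Ug .$$

**Proof** Let $h$ range over $a,2a,4a,\dots$, stopping at the first value that is at least $1$. For each $h$, choose an angular $\sqrt h$-net of unit vectors $e$, of size at most $Ch^{-(d-2)/2}$. Let $A(e,h)$ consist of the points whose direction is within angle $\sqrt h$ of $e$ and which satisfy $h/2<1-|z|\le h$. For $h=a$, drop the lower bound on $1-|z|$. Give the origin an arbitrary direction. These cells cover the ball. Since $d\ge3$, there are at most $C\omega$ of them.

Take $z\in A(e,h)$ and a deep $v$ with $v(z)>0$. The cap $\{v\ge0\}$ has depth at least $\max(a,1-|z|)\ge h/2$. We claim that $v\ge0$ on some $\operatorname{Cap}(e',h/2)$ with $e'$ within angle $5\sqrt h$ of the direction of $z$.

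This is trivial if $w=0$. Otherwise let $\theta$ be the angle between $w$ and the direction of $z$. If $\theta\le5\sqrt h$, take $e'=w/|w|$. If not, obtain $e'$ by rotating the direction of $z$ toward $w$ by $5\sqrt h$. Every unit vector $y$ in the resulting cap makes an angle of at most $\theta-3\sqrt h$ with $w$. Therefore
$$\frac{\langle w,y\rangle}{|w|}\ge\cos(\theta-3\sqrt h)\ge\cos\theta+1-\cos(3\sqrt h)\ge\cos\theta+h\ge\frac{\langle w,z\rangle}{|w|}.$$
The claim follows by convexity.

It follows that $v\ge v(z)/2$ on the convex set $S=\frac12(z+\operatorname{Cap}(e',h/2))$. This set lies in $\operatorname{Cap}(e,32h)$ and fills a constant fraction of it. Put that larger cap in John position by an affine map. The image of $S$ has bounded diameter and volume at least $c$, so it has inradius at least $c$. It therefore contains a cube from a fixed grid of constant mesh.

For each cell, add to $\mathcal U$ the preimages of all grid cubes contained in the image of $\operatorname{Cap}(e,32h)$. There are boundedly many, and each has measure at least $c\varphi(A(e,h))$. We have shown that $\sup_{A(e,h)}g_{\rm dp}$ is at most twice the largest value of $\inf_Ug$ among them. Summing over cells proves the lemma. ■

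**Proof of the upper bound** For $U\in\mathcal U$, let $\tau_U$ be the minimum of $u_0$ and the heights of past common queries with $z\in U$. Every committee is consistent with those queries, so $\inf_Ug\le\tau_U$. Hence
$$\tfrac12\varphi(U)\,\mathbb E\inf_Ug\le\int_U\int_0^{\tau_U/2}\big(1-(1-p)^m\big)\,dt\,\varphi(dz). \tag{9}$$
Multiply by $\rho/R$ and split the integral at $p=1/2$.

- Where $p\le1/2$, the integrand is at most $2q$. This part is at most twice the rate of queries that reduce $\tau_U$ by a factor of two or more.
- If $p>1/2$ at some positive height over $z$, then the interval $\{1/4\le F\le1/2\}$ lies in the common class. The inner integral is at most $W(z)$. By Lemma 5(a), this part is at most $C$ times the rate of big queries.

By (5), each $\tau_U$ is halved at most $CT$ times. There are also at most $CT$ big queries. By Lemma 10, (9) and (3), the second term of (7), summed with weights $\Delta_i$, is at most $C|\mathcal U|T\le C\omega T$. Lemmas 8 and 9 give the same bound for the first term. One more use of (3) gives $N_+\le C\omega T$. ■

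### C.4 The Lower Bound

Choose at least $c\omega$ caps of depth $a$ with disjoint interiors. Fix one, $\operatorname{Cap}(e,a)$, and let $N_e$ count the common queries with $z$ in it. We show that $N_e\ge cT$.

The function $v_e(z)=\langle e,z\rangle-1+a$ is positive only on this cap, and $\|v_e\|\le2$. Let $\sigma$ be the largest number with $\sigma v_e\in V$. For $\epsilon\in(0,1)$, call the current state *good* if $\sigma\ge\epsilon R$ and $\tau\ge\epsilon R$.

**Lemma 11** *In a good state, common queries in the cap have rate at least $c_\epsilon>0$, where $c_\epsilon$ depends only on $\epsilon,d,B$.*

**Proof** By convexity, $V$ contains both $\epsilon RK$ and $\frac{\epsilon R}2(v_e+K)$. Let $K_e$ consist of the parameters $(w,b)$ satisfying
$$\tfrac18\le|w|\le\tfrac14,\qquad \angle(w,e)\le\tfrac{\sqrt a}{10},\qquad -\tfrac a{10}\le b+|w|\le0 .$$
Then $K_e\subseteq K$ and $\operatorname{vol}K_e\ge ca^{d/2}$.

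On $\operatorname{Cap}(e,a/100)$, we have $v_e\ge0.99a$, and every member of $K_e$ is at least $-a/5$. Consider a common point over this smaller cap with height below $\epsilon Ra/3$. It is misclassified by all of $\frac{\epsilon R}2(v_e+K_e)$ and correctly classified by all of $\epsilon RK$. Since $\operatorname{vol}V\le CR^d$, we get $p\ge c_\epsilon a^{d/2}$ and $1-p\ge c_\epsilon$.

Hence $q\ge c_\epsilon\min(1,ma^{d/2})$. The rate of such queries is at least $c_\epsilon\rho a^{(d+2)/2}\min(1,ma^{d/2})$, which equals $c_\epsilon$ by (1). ■

**Lemma 12** *The time spent in states that are not good is at most $C\sqrt\epsilon\,T+CN_e$, with $C$ independent of $\epsilon$.*

**Proof** If $\tau<\epsilon R$, then $\Lambda>\epsilon^{-1/2}$. By Lemma 8, such states take time at most $C\sqrt\epsilon\,T$.

For the other condition, use the nonnegative potential $P=\log_+(2\epsilon R/\sigma)$. At each query, update $\sigma$ first and $R$ second. The update of $\sigma$ has three cases.

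- A common query outside the cap leaves $\sigma$ unchanged.
- A common query in the cap replaces $\sigma$ by $\min(\sigma,t/v_e(z))$. Since $\sigma v_e(z)\le H(z)$, it increases $P$ by at most $\log(H/t)$. By Lemma 5(c), these increases total at most $CN_e$.
- A rare query replaces $\sigma$ by a value of at least $\min(\sigma,t/2)$. It increases $P$ by at most $\log_+(4\epsilon R/t)$, which has rate at most $C\epsilon$. These increases total at most $C\epsilon T$.

The bounds on the increases have exponential tails, so (3) applies to them.

The update of $R$ never increases $P$. If $\sigma<\epsilon R$ before the query, then $P>\log2$, and a shrinking query decreases $P$ by at least $c$ in this second update. By Lemma 7, the decreases total at least $c$ times the time spent with $\sigma<\epsilon R$. Since $P$ stays nonnegative, that time is at most $C\epsilon T+CN_e$. ■

**Proof of the lower bound** Fix $\epsilon$ so that $C\sqrt\epsilon\le1/2$ in Lemma 12. Lemmas 11 and 12, with (3), give
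$$N_e\ge c_\epsilon\,(T/2-CN_e).$$
Hence $N_e\ge cT$. Summing over the disjoint caps gives $N_+\ge c\omega T$, which completes the proof of Theorem 2. ■
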